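Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# ON THE CHEBYSHEV RATE OF CONVERGENCE OF THE METHOD WITH MINIMAL RESIDUALS FOR NON-SELF-ADJOINT EQUATIONS

**1.** Let $P$ be a continuously differentiable operator in $\mathbb R^d$. For the equation $P(x)=0$, Kivistik (¹) studied the methods

$$x_{n+1}=x_n-\frac{(P(x_n),P'(x_n)y_n)}{\|P'(x_n)y_n\|^2}\,y_n .\tag{1}$$

Unless stated otherwise, $y_n=P(x_n)$. This is the nonlinear form of the method with minimal residuals (²), also called GMRES(1). Let $x^*$ be a solution at which $A=P'(x^*)$ has positive definite symmetric part. Near $x^*$ the residuals $r_n=P(x_n)$ decrease geometrically and satisfy

$$r_{n+1}=r_n-\theta_n^{-1}Ar_n+o(\|r_n\|),\qquad \theta_n=\frac{\|Ar_n\|^2}{(r_n,Ar_n)}.\tag{2}$$

For a linear equation the remainder is absent. The estimates of (¹, ²) bound the worst possible single step. We ask instead for the convergence factor, the limit of $\|r_n\|^{1/n}$, from a typical initial approximation.

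Let $S$ be symmetric and positive definite, with extreme eigenvalues $\mu<L$. Put

$$D=L-\mu,\qquad \kappa=\frac L\mu,\qquad q_K=\frac{\kappa-1}{\kappa+1},\qquad q_C=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

For $A=S$ the answer is known (³⁻⁵). The residual settles into an alternation between two directions. If $S$ has an eigenvalue in the middle half of $[\mu,L]$, the factor is almost always $1-O(1/\kappa)$, like the Kantorovich bound $q_K$. The factor $q_C$ is that of the Chebyshev method, which is optimal on $[\mu,L]$.

We show that an arbitrarily small loss of symmetry can change the factor to $q_C$, with no change in the method.

- In the plane, almost every small skew perturbation of $S$ gives exactly the factor $q_C$ from almost every start (Theorem 1).
- In any dimension, suppose $\mu$ and $L$ have multiplicities at least 6 and 2. Then every number in $[q_C,q_K]$ is the convergence factor, to any given accuracy, on an open set of matrices arbitrarily close to $S$. This holds for all initial directions outside a set of arbitrarily small measure, and locally for nonlinear equations. It is our main result (Theorem 2).
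- If $S$ has simple spectrum, a generic skew perturbation of small size $\delta$ gives convergence of Chebyshev order over a number of steps of order $1/\delta$, for at least half of the initial directions (Theorem 3).

The symmetric theory has been extended to longer restarts (⁶). Work on nonsymmetric matrices has treated convergence estimates (⁷), sensitivity to the initial residual (⁸), the first cycles of restarted GMRES (⁹), and worst-case asymptotic factors and irregular residuals (¹⁰, ¹¹). The accelerations known to me alter the step, by relaxation (¹²⁻¹⁴) or by imposing the arcsine law on its reciprocal (¹⁵, ¹⁶). We use the same property of that law as (¹⁵, ¹⁶), but here the unaltered method generates the law itself. The other mechanism we use, delayed loss of stability, is familiar from the work of Neishtadt (¹⁷).

**2.** In the plane the iteration can be solved exactly. Let $J$ be the rotation through $\pi/2$.

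**Theorem 1.** *Suppose that:*

1°. *$d=2$ and $A=S+kJ$, where $0<|k|\le D/2$;*

2°. *$\pi^{-1}\arccos\big(k/\sqrt{\mu L+k^2}\,\big)$ is irrational.*

*Then every sequence (1) converging to $x^*$ satisfies $\limsup\|r_n\|^{1/n}\le q_C$. For a linear equation, $\|r_n\|^{1/n}\to q_C$ for almost every $r_0$.*

**Proof.** In the linear case $r_{n+1}\perp Ar_n$, so $r_{n+1}$ is parallel to $JAr_n$. From $A^{T}JA=(\det A)J$ we see that $JA/\sqrt{\det A}$ preserves the form $(r,Sr)$. In an eigenbasis of $S$, put $r(\varphi)=(\mu^{-1/2}\cos\varphi,\,L^{-1/2}\sin\varphi)$. Then

$$JAr(\varphi)=\sqrt{\det A}\;r(\varphi+\beta),\qquad \cos\beta=-k/\sqrt{\mu L+k^2}.$$

One step multiplies the norm of the residual by $\psi(\varphi)=|(Jr,Ar)|/(\|r\|\,\|Ar\|)$.

The geometric mean of $\|r\|^2$ over $\varphi$ is $(\mu^{-1/2}+L^{-1/2})^2/4$. That of $\|Ar\|^2$ is $\det A$ times as large. Further,

$$(Jr,Ar)=a_0+a_1\cos(2\varphi-\varphi_0),\qquad a_1=\frac{D\sqrt{\det A}}{2\mu L}.$$

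This function has a zero, because $A$ has a real eigenvector by 1°. The geometric mean of its modulus is therefore $a_1/2$. Hence the geometric mean of $\psi$ is $D/(\sqrt L+\sqrt\mu)^2=q_C$. The ergodic theorem gives the last assertion.

In the nonlinear case, take a subsequence along which the empirical distributions of $\varphi_n$ modulo $\pi$ converge. If the limit charges a zero of $\psi$, then $\|r_n\|^{1/n}\to0$ along this subsequence. Otherwise, by (2), the limit is invariant under the rotation and hence uniform. The upper semicontinuity of $\log\psi$ completes the proof. ∎

**3.** In higher dimensions we need a slight sharpening of the symmetric theory. Let $E_1,E_2$ be the eigenspaces of $S$ for $\mu,L$, and let $\lambda_j$ $(j\ge1)$ be the remaining distinct eigenvalues. Decompose $r=z+w+\sum p_j$ accordingly, and put

$$u=\frac z{\|z\|},\quad v=\frac w{\|w\|},\quad t=\sqrt{\frac L\mu}\,\frac{\|w\|}{\|z\|},\quad X=\frac{t-t^{-1}}2,\quad \rho_j=\frac{\|p_j\|}{\|z\|},\quad \rho=\max_j\rho_j .$$

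We call $Y=(X,u,v)$ the *state* of $r$. Put also $y=X/\sqrt{1+X^2}$ and

$$\xi_0=\frac{L+\mu}D,\qquad \xi_j=\frac{2\lambda_j-L-\mu}D,$$

$$\Phi(\xi,X)=\frac12\log\frac{|\xi^2-y^2|}{1-y^2}=\frac12\log\big|1-(1-\xi^2)(1+X^2)\big|.$$

If $A=S$ and $\rho=0$, then $\theta=(\mu+Lt^2)/(1+t^2)=(L+\mu+Dy)/2$, and a step replaces $(t,u,v)$ by $(1/t,u,-v)$. Consequently, in the limit $\rho\to0$, two steps multiply

$$\|z\|\ \text{ by }\ e^{-2\Phi(\xi_0,X)},\qquad \rho_j\ \text{ by }\ m_j(X)=e^{2\Phi(\xi_j,X)}.\tag{3}$$

Suppose $y$ has the arcsine distribution on $[-\sigma,\sigma]$, where $0<\sigma\le1$. The classical formula for its logarithmic potential shows that the mean of $\Phi(\xi,X)$ is $G_\sigma(\xi)-G_\sigma(1)$, where

$$G_\sigma(\xi)=\begin{cases}\log\sigma,&|\xi|\le\sigma,\\ \log\big(|\xi|+\sqrt{\xi^2-\sigma^2}\,\big),&|\xi|\ge\sigma.\end{cases}\tag{4}$$

**Lemma 1.** *For the linear iteration with $A=S$ and almost every $r_0$, we have $\rho(r_n)\to0$, and $X(r_{2n})$ tends to a finite limit $X_\infty$ satisfying*

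$$(1-\xi_j^2)(1+X_\infty^2)<2\qquad(j\ge1).\tag{5}$$

**Proof.** Give the points $-1,1,\xi_j$ probabilities proportional to $\mu\|z\|^2$, $L\|w\|^2$, $\lambda_j\|p_j\|^2$. A step multiplies each probability by the squared distance of its point from the mean, and then renormalizes. Akaike's theorem (³) states that if the two extreme probabilities are positive, the even iterates converge to a distribution with support exactly $\{-1,1\}$. It remains to prove (5).

The number $\theta_n$ is a nonconstant rational function of $r_0$. So for almost every $r_0$ no component ever vanishes. Since $\rho_j\to0$, (3) gives $m_j(X_\infty)\le1$.

Suppose equality holds for some $j$, and put $\omega_n=\sum_i\rho_i(r_n)^2$. Then $\omega_{n+2}/\omega_n\to1$. Let $b_n$ be the variance of the $n$-th distribution. Direct calculation shows that $b_n^2(b_{n+1}-b_n)$ is the $3\times3$ Hankel determinant of its moments. This determinant is the sum, over triples of points, of the product of their probabilities and their squared Vandermonde determinant. Thus $b_{n+1}-b_n\ge c\,\omega_n$ with $c>0$, and so $\omega_n=o(b_\infty-b_n)$.

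Now $b_n=(1+X(r_n)^2)^{-1}+O(\omega_n)$. Two steps therefore multiply $\rho_j$ by $(1-\xi_j^2)/b_n-1+O(\omega_n)$. As $(1-\xi_j^2)/b_\infty=2$, this multiplier exceeds 1 for all large $n$. That contradicts $\rho_j\to0$. ∎

We call such an $r_0$ *regular*, and $(X_\infty,u,v)$ its *limiting state*. If some $|\xi_j|\le1/2$, then (3) and (5) give the slow convergence mentioned in Section 1:

$$\lim\|r_n\|^{1/n}\ge1-\frac{6\kappa}{(\kappa-1)^2}.\tag{6}$$

**4.** Consider matrices $A_\delta=U_\delta(A_1\oplus A_2\oplus A_0)U_\delta^{-1}$, where $\delta\to+0$. The three blocks act on $E_1$, $E_2$ and their orthogonal complement. We assume the following.

1°. $U_\delta\to I$, and there is a fixed linear map $C:E_1\to E_2$ such that
$$\|U_\delta(z+w)\|^2=\|z\|^2+\|w\|^2-2\delta\frac{\sqrt{\mu L}}D(Cz,w)+o(\delta)\|z+w\|^2 .$$

2°. On the eigenspace of each $\lambda_j$, the block $A_0$ is a scalar tending to $\lambda_j$.

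3°. For a fixed operator $\Xi$, a fixed $\nu\ge0$ and $h=\sqrt{\nu\delta}$,
$$A_1=\mu+ih+\tfrac12\delta D\,\Xi+o(\delta),\qquad A_2=L-ih+o(\delta).$$

If $\nu>0$, then $E_1,E_2$ are identified with complex Euclidean spaces, the scalar product being the real part of the Hermitian one. In that case $C$ and $\Xi$ are complex linear, and we identify the states $(X,u,v)$ and $(X,e^{i\varphi}u,e^{i\varphi}v)$.

The quantities of Section 3 are now computed from $U_\delta^{-1}r$. The *limit system* is

$$\frac{dX}{d\tau}=f-2\nu Xg(X),\qquad u=\frac{e^{-\tau\Xi}u_0}{\|e^{-\tau\Xi}u_0\|},\qquad v=v_0,\qquad dT=\frac{d\tau}{1+X^2},\tag{7}$$

where

$$f=(Cu,v),\qquad g(X)=\frac1{\mu L}+\frac{4(1+X^2)}{D^2}.$$

For a solution $Y(T)$, put $\Phi_j(T)=\int_0^T\Phi(\xi_j,X)\,dT$. The value $-\infty$ is allowed.

**Lemma 2.** *Let $Y(T)$ solve (7) on $[0,T_1]$, and let $r_n$ be the linear iteration for $A_\delta$, with $r_0$ depending on $\delta$. Suppose that one of the following holds:*

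a) *$r_0$ tends to a regular vector with limiting state $Y(0)$, and $\Phi_j<0$ on $(0,T_1]$ for all $j\ge1$;*

b) *$Y(r_0)\to Y(0)$ and $\rho(r_0)\le e^{-B/\delta}$, where $\Phi_j<B$ on $[0,T_1]$ for all $j\ge1$.*

*Then, for even $n$ with $\delta n\to T_1$,*

$$Y(r_n)\to Y(T_1),\qquad \delta\log\frac{\|r_n\|}{\|r_0\|}\to-\Phi_0(T_1).$$

*Moreover, for each $c>\Phi_j(T_1)$ we have $\rho_j(r_n)\le e^{c/\delta}\rho_j(r_0)$ when $\delta$ is small.*

**Proof.** Let $X$ be bounded. The sign $\approx$ will mean equality up to $o(\delta)+O(\rho)$. In the following computation, including the definition of $t$, replace $\mu$ by $\mu+\frac12\delta D(\Xi u,u)$. This changes $X$ by $O(\delta)$, and the new $\mu$ varies by $o(\delta)+O(\rho)$ in one step.

Dividing $(r,A_\delta r)$ and $\|A_\delta r\|^2$ by $\mu\|z\|^2$, we obtain

$$\theta\approx\frac{\mu+Lt^2+h^2(1/\mu+t^2/L)-2\delta ft\,\mu L/D}{1+t^2-\delta ft(\mu+L)/D}\approx\frac{\mu+Lt^2+h^2(1/\mu+t^2/L)}{1+t^2}+\frac{\delta ft(Lt^2-\mu)}{(1+t^2)^2}.$$

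The next value $t'$ satisfies

$$\Big(\frac{t'}t\Big)^2\approx\frac{(L-\theta)^2+h^2}{(\theta-\mu)^2+h^2}.$$

Hence $\log(tt')\approx F(t,f)$, where

$$F(t,f)=-\frac{\delta f}D\Big(Lt-\frac\mu t\Big)-\frac{h^2(1+t^2)}D\Big(\frac1{\mu t^2}+\frac1L\Big)+\frac{h^2\big[(1+t^2)^2-(1+t^{-2})^2\big]}{2D^2}.$$

To leading order, a step replaces $(t,f)$ by $(1/t,-f)$. After two steps, therefore,

$$\log\frac{t''}t\approx F(1/t,-f)-F(t,f)=\delta f(t+t^{-1})-h^2(t^2-t^{-2})g(X),$$

that is,

$$X''-X\approx2\delta(1+X^2)\big(f-2\nu Xg(X)\big).$$

Let $\theta,\theta'$ belong to these two steps. Both $(\theta-\mu)^{-1}+(\theta'-\mu)^{-1}$ and $(L-\theta)^{-1}+(L-\theta')^{-1}$ equal $\alpha+O(\delta+\rho)$, where $\alpha=4(1+X^2)/D$. Since $h^3$ and $h\delta$ are $o(\delta)$,

$$e^{ih\alpha}u''\approx u-2\delta(1+X^2)\big(\Xi u-(\Xi u,u)u\big),\qquad e^{ih\alpha}v''\approx v .$$

Thus a double step is an Euler step of length $2\delta$ in $T$ for (7), with error $o(\delta)+O(\rho)$. The multipliers (3) hold with error $o(1)+O(\rho)$.

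Fix a small $\varepsilon>0$. Suppose the initial error of the state, and the sum of $\rho$ over the double steps made so far, are at most $\varepsilon$. By Gronwall's inequality, the state is then within $O(\varepsilon)+o(1)$ of $Y(T)$. Each $\rho_j$ is multiplied by at most $m_j(X(T))+O(\varepsilon)+o(1)$.

The continuous functions $\frac12\int_0^T\log(m_j+\varepsilon)\,dT$ decrease to $\Phi_j(T)$ as $\varepsilon\to0$. So a strict upper bound for $\Phi_j$ on a compact interval holds for them too when $\varepsilon$ is small. In case b) it follows that $\rho$ remains exponentially small in $1/\delta$.

In case a), start counting from a fixed even step at which, for small $\delta$, both $\rho$ and the distance of the state from $Y(0)$ are below $\varepsilon^2$. By (5), the multipliers of the $\rho_j$ are bounded by a constant less than 1 on some interval $[0,T_0]$ independent of $\varepsilon$. This interval contributes $O(\varepsilon^2)$ to the sum of $\rho$. On $[T_0,T_1]$, $\rho$ is exponentially small.

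In both cases the sum never reaches $\varepsilon$. Multiplying the factors (3) and letting $\varepsilon\to0$ proves the lemma. ∎

Since $r_0$ may depend on $\delta$, the conclusions are uniform on compact families of initial data satisfying the hypotheses.

**5.** We now come to the main result.

**Theorem 2.** *Suppose that:*

1°. *the eigenvalues $\mu$ and $L$ of $S$ have multiplicities at least 6 and 2, respectively;*

2°. *$q_C\le q\le q_K$ and $\eta>0$.*

*Then there are a nonempty open set $\mathcal A$ of real matrices within distance $\eta$ of $S$, and a compact subset $\mathcal K$ of the unit sphere of normalized measure greater than $1-\eta$, with the following property.*

*Let $P(x^*)=0$ and $P'(x^*)\in\mathcal A$. Let $x_0$ be sufficiently close to $x^*$, with $P(x_0)/\|P(x_0)\|\in\mathcal K$. Then the sequence (1) converges to $x^*$, and*

$$q-\eta\le\liminf_{n\to\infty}\|x_n-x^*\|^{1/n}\le\limsup_{n\to\infty}\|x_n-x^*\|^{1/n}\le q+\eta .\tag{8}$$

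*For a linear equation, $x_0$ need not be close to $x^*$.*

**Proof.** We may assume that $q_C<q<q_K$ and that $\eta$ is small. By moving surplus eigenvalues slightly into $(\mu,L)$, we may also assume that $E_1=\mathbb C^3$ and $E_2=\mathbb C$.

Define $A_\delta$ as in Section 4, with no remainders in 3° and with $A_0$ the restriction of $S$. Take

$$U_\delta r=r-\delta\frac{\sqrt{\mu L}}D\,Cz,\qquad Cz=az_3,\qquad \Xi z=(z_1-Nz_2,\ z_2,\ -iz_3).$$

Then

$$e^{-\tau\Xi}z=\big(e^{-\tau}(z_1+N\tau z_2),\ e^{-\tau}z_2,\ e^{i\tau}z_3\big).\tag{9}$$

We choose the positive numbers $a,\nu,N,\delta$ in this order. The coordinate $z_3$ will drive an oscillation of the step. The coordinates $z_1,z_2$ will postpone this oscillation until the $\rho_j$ are very small.

a) *The cycle.* When $z_1=z_2=0$, the first equation of (7) becomes, after a shift of $\tau$,

$$\frac{dX}{d\tau}=a\cos\tau-2\nu Xg(X).$$

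Since $(Xg)'\ge1/(\mu L)$, its period map is a contraction. So there is a unique periodic solution $X_\nu$, and it attracts all others. By uniqueness, $X_\nu(\tau+\pi)=-X_\nu(\tau)$. As $d|X_\nu|/d\tau\le a$, we get $|X_\nu|\le\pi a$. Integration over a half-period then gives $X_\nu=a\sin\tau+O(\nu)$.

For $X=a\sin\tau$ we have

$$dT=\frac{|dy|}{\sqrt{a^2-(1+a^2)y^2}}.$$

Thus, in the time $T$, the variable $y$ has the arcsine distribution with $\sigma=a/\sqrt{1+a^2}<1$. By (4), the mean of $\Phi(\xi_j,X)$ is negative for every $j\ge1$. The mean of $\Phi(\xi_0,X)$ is $-\log q(\sigma)$, where

$$q(\sigma)=\frac{1+\sqrt{1-\sigma^2}}{\xi_0+\sqrt{\xi_0^2-\sigma^2}},\qquad q(0)=q_K,\qquad q(1)=q_C .$$

Choose $a$ so that $q(\sigma)=q$. For small $\varepsilon$, the continuous majorants $\frac12\log(m_j+\varepsilon)$ of $\Phi(\xi_j,\cdot)$ still have negative means. Fix $\nu$ so small that this remains true along $X_\nu$, and that the mean $-\log q'$ of $\Phi(\xi_0,X_\nu)$ satisfies $|q'-q|<\eta/2$.

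Denote this cycle of states by $\Gamma$. By (9) and the contraction property, $\Gamma$ attracts every state with $z_3\ne0$, uniformly on compact sets.

b) *The approach to the cycle.* By Lemma 1, we can choose a compact set $\mathcal K$ of regular unit vectors, of measure greater than $1-\eta$, on which $z_2z_3\ne0$, $X_\infty$ is bounded, and (5) holds with a uniform margin. Start (7) at the corresponding limiting states. We claim that, for $N$ large,

$$\Phi_j(T)<0\quad(T>0),\qquad \Phi_j(T)\to-\infty\quad(T\to\infty)\tag{10}$$

for all $j\ge1$, the limit being uniform on $\mathcal K$.

Normalize $\|z\|=1$ and put

$$\zeta(\tau)=e^{-\tau}\,\frac{\|(z_1+N\tau z_2,\,z_2)\|}{|z_3|}.$$

Then $f=a\cos(\tau+\varphi)/\sqrt{1+\zeta^2}$ for some $\varphi$. As $N\to\infty$, we have $\int_0^2|f|\,d\tau\to0$ and $\zeta(2)\to\infty$. If $N|z_2|\ge2$ and $\tau\ge2$, then

$$(\log\zeta)'\le-1+\frac{N|z_2|}{N\tau|z_2|-1}\le-\frac13 .$$

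So there is a unique $\tau_*>2$ with $\zeta(\tau_*)=1$, and $\tau_*\to\infty$ as $N\to\infty$. For fixed $l>0$,

$$\int_0^{\tau_*-l}|f|\,d\tau\le3ae^{-l/3}+o(1).$$

All these limits are uniform on $\mathcal K$.

By (7), $d|X|/d\tau\le|f|$. Fix $l$ large. Then, for all large $N$, the inequality $(1-\xi_j^2)(1+X^2)<2$ holds with a fixed margin on $[0,\tau_*-l]$. On this interval each $\Phi_j$ decreases at a rate bounded away from zero.

On $[\tau_*-l,\tau_*]$, both $|X|$ and the increase of $\Phi_j$ are bounded independently of $N$. After $\tau_*$ we have $\zeta\le e^{-(\tau-\tau_*)/3}$, so the solution approaches $\Gamma$ at a rate independent of $N$. Since the majorants have negative means on $\Gamma$, the further increase of $\Phi_j$ is also bounded independently of $N$, and $\Phi_j\to-\infty$. The decrease on the first interval tends to infinity with $N$. This proves (10), and we fix such an $N$.

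c) *A trapping region.* Let $V$ be a compact neighborhood of $\Gamma$ among the states with $z_3\ne0$. Choose $T_1$ so large that every solution starting in $V$ satisfies

$$Y(T_1)\in\operatorname{int}V,\qquad \Phi_j(T_1)\le-1\ \ (j\ge1),\qquad \big|e^{-\Phi_0(T_1)/T_1}-q\big|<\tfrac34\eta .$$

Let $B>0$ exceed all values of $\Phi_j$, $j\ge1$, on these arcs. Let $\mathcal U$ be the compact set of unit vectors with $Y\in V$ and $\rho\le e^{-B/\delta}$.

By Lemma 2b), for small $\delta$, a block of $n_1=2\lfloor T_1/(2\delta)\rfloor$ steps maps the directions in $\mathcal U$ into $\operatorname{int}\mathcal U$. It multiplies the norm of the residual by a number strictly between $(q-\eta)^{n_1}$ and $(q+\eta)^{n_1}$.

By (10), there is a time $T_2$ at which all the solutions considered in b) lie in a compact subset of $\operatorname{int}V$ and have $\Phi_j(T_2)<-B-1$. By Lemma 2a), for small $\delta$, a block of $n_2=2\lfloor T_2/(2\delta)\rfloor$ steps maps the directions in $\mathcal K$ into $\operatorname{int}\mathcal U$. Fix such a $\delta$, small enough that $A_\delta$ is within $\eta$ of the original $S$.

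d) *Perturbation.* The assertions in c) are strict inclusions and inequalities for finitely many steps on compact sets. No residual vanishes along these steps. The assertions therefore survive an arbitrary error of norm at most $\varepsilon_0\|r_n\|$ in each step, for some $\varepsilon_0>0$.

By (2), method (1) differs from the linear iteration for $A_\delta$ by such an error, provided $P'(x^*)$ lies in a small neighborhood $\mathcal A$ of $A_\delta$ and $x_0$ is close to $x^*$. The direction of $r_{n_2+mn_1}$ thus lies in $\mathcal U$ for every $m\ge0$. The residuals decrease, and $\|r_n\|$ is comparable with $\|x_n-x^*\|$. This gives (8). ∎

For $q=q_C$ and small $\eta$, Theorem 2 should be compared with (6). On $\mathcal A$ the method needs of order $\sqrt\kappa$ steps per digit. For the nearby symmetric matrices it almost always needs of order $\kappa$, as soon as one eigenvalue lies in the middle half of the spectral interval.

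Condition 1° can be traded for a larger perturbation. Let $\ell_1\le\dots\le\ell_d$ be the eigenvalues of any $S$ with $d\ge8$. Merging the six lowest and the two highest gives Theorem 2 with distance $\eta+\max(\ell_6-\ell_1,\ \ell_d-\ell_{d-1})$. For the second-difference matrix this is at most $\eta+35\|S\|/\kappa$.

**6.** The first sweep through the arcsine law requires neither multiple eigenvalues nor a special perturbation.

**Theorem 3.** *Consider the linear iteration, and suppose that:*

1°. *$S$ has simple spectrum, with unit eigenvectors $e_1,e_2$ for $\mu,L$;*

2°. *$K^T=-K$ and $\omega=2|(Ke_2,e_1)|/\sqrt{\mu L}>0$.*

*Then for almost every $r_0$ there is an $s_0\in(-\pi/2,0]$ such that, for at least one of the two families $A=S\pm\delta K$,*

$$\omega\delta\log\frac{\|r_n\|}{\|r_0\|}\to-\frac12\int_{s_0}^{s}\log\Big(1+\frac{\xi_0^2-1}{\cos^2s'}\Big)\,ds'\tag{11}$$

*whenever $\delta\to+0$ and $s_0+\omega\delta n\to s\in(s_0,\pi/2)$. For $n=\lceil\pi/(\omega\delta)\rceil$, this family satisfies*

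$$\limsup_{\delta\to+0}\big(\|r_n\|/\|r_0\|\big)^{1/n}\le\sqrt{q_C}.\tag{12}$$

*Each of the two families has these properties for a set of initial directions of measure at least $1/2$.*

**Proof.** Since $K$ is skew, the extreme eigenvalues of $S\pm\delta K$ are $\mu+O(\delta^2)$ and $L+O(\delta^2)$. The scalar product of the corresponding unit eigenvectors is $\pm2\delta(Ke_2,e_1)/D+O(\delta^2)$. So Section 4 applies with $\nu=0$, $\Xi=0$ and a constant $f=\pm\omega$. The two families have opposite signs of $f$.

Put $X=\tan s$. System (7) becomes $ds/dT=f$. Let $r_0$ be regular, and choose the family for which $fX_\infty\le0$. Since $\Phi$ is even in $X$, we may take $s=s_0+\omega T$, with $s_0=-\arctan|X_\infty|$.

For $j\ge1$, the function $\Phi(\xi_j,\tan s)$ is negative on $[s_0,0]$, by (5). On $(0,\pi/2)$ it changes sign once, from negative to positive. Its integral over $(0,\pi/2)$ is zero, by (4) with $\sigma=1$. Thus $\Phi_j<0$ as long as $s_0<s<\pi/2$, and Lemma 2a) gives (11). Odd $n$ are covered because the residuals decrease.

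The integrand in (11) is positive, and (4) gives

$$\int_0^{\pi/2}\Phi(\xi_0,\tan s)\,ds=-\frac\pi2\log q_C .$$

Letting $s\to\pi/2$ and using $\pi/2-s_0<\pi$, we obtain (12).

Finally, reversing the sign of the $e_1$-component of $r_0$ preserves $X_\infty$ and reverses $f$. This proves the last assertion. ∎

**7.** Method (1) with $y_n=WP(x_n)$, where $W$ is fixed and invertible, is the method with minimal residuals for the operator $x\mapsto P(Wx)$. So Theorem 2 also applies when $P'(x^*)=S$ is symmetric and satisfies its condition 1°. A fixed $W$ arbitrarily close to the identity then produces any factor between $q_C$ and $q_K$, in the sense of (8). This bears on the question of other choices of $y_n$ raised at the end of (¹).

These results describe what the iteration does, and they are not a practical recipe. The construction of $\mathcal A$ uses the extreme eigenspaces of $S$, and we give no lower bound on its size. When $S$ has intermediate eigenvalues, the proofs rely on components that are exponentially small in $1/\delta$, so the arithmetic must be correspondingly accurate. For a generic perturbation of a matrix with simple spectrum and $d\ge3$, the behaviour after the sweep of Theorem 3 remains open.
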